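# THE IDENTIFICATION RADIUS OF MARGINAL OPTIMAL TRANSPORT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Marginal Optimal Transport fits a joint law by matching its marginals on the observed coordinates, and it is consistent when model and data share a chordal Markov structure. We ask how wrong the fitted law can be when the model has no structure at all. Let the data be uniform on $[0,1]^d$ and let each record miss $m$ random entries. We prove that the zero set of the loss has Wasserstein radius of order $(d+m^2)/d^{3/2}$, up to a factor $\log(ed/m)$. We also prove that every model satisfies $W_2\le 2\sqrt{\mathrm{loss}}+4m/\sqrt d$, and that the last term cannot be improved in order even when the loss is exponentially small in $m$. At a fixed missing rate $\eta$, the squared error per coordinate is therefore of order $\eta^4$ at zero loss, up to logarithms, and $\eta^2$ at negligible loss. The elementary bound is $\eta$. Both results extend to densities bounded above and below, and the upper bounds extend to graphical models with dimension-free constants.

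## 1 INTRODUCTION

A model trained on incomplete records can be compared with the data only on the observed coordinates. Marginal Optimal Transport (MOT; Anonymous, 2027) turns this into a loss, MW, which averages the transport cost between model and data marginals over the missingness patterns. Its identifiability theorem requires both the data law and the model to be Markov on a chordal graph whose maximal cliques are the patterns. Random masks do not have this form, and neural generators do not obey the constraint.

Without the constraint, the marginals do not determine the joint law. We ask by how much they fail to do so, measured in the distance that MOT itself uses. If a record in $[0,1]^d$ misses $m$ entries on average, one can couple the observed coordinates optimally and the others arbitrarily. This gives

$$W_2^2(Q,P^*)\le \mathrm{MW}(Q,P^*)+m. \tag{1}$$

For $m=1$, the uniform laws on the even and the odd vertices of the cube attain (1). We know of no better bound on this unsmoothed distance for an arbitrary model $Q$, even when $P^*$ is uniform.

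There are three obstacles to finding the true order. The model may be singular, so its regularity cannot be used. A small loss is weaker than a zero loss, and the two turn out to have different answers. Finally, the standard examples of limited independence, such as a linear constraint modulo one, hide their dependence at scales that transport barely detects.

Our contributions address these in turn. (1) We determine the radius of the zero set up to a logarithm, using a Nash inequality that becomes stronger as fewer entries are missing (Theorem 1). (2) We prove an inverse inequality for MW, based on the fact that deleting one random coordinate changes a proxy for $W_2$ by only $O(d^{-1/2})$ (Theorem 2). (3) We turn linear codes into densities that have exactly uniform marginals and are far from uniform. This gives the lower bound in Theorem 1 and shows that Theorem 2 is sharp (Theorem 3).

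## 2 RELATED WORK

### 2.1 Learning from Masked Data

Muzellec et al. (2020) introduced transport losses for imputation. Bora et al. (2018) and Li et al. (2019) give conditions under which the masked law determines the full law. Gladkov et al. (2019) study optimisation over measures with prescribed $k$-dimensional marginals. We estimate the size of that feasible set.

### 2.2 Limited Independence

The closest quantitative result we know is for binary data. Ivanisvili et al. (2024) approximate functions on $\{0,1\}^d$ by polynomials of degree $(1-\eta)d$, with uniform error at most $C\min\{\eta,\max\{\eta^2,d^{-2/3}\}\}$ times the sensitivity. By duality this bounds the Hamming transport cost between binary laws with equal marginals. Their Kravchuk-polynomial argument is tied to a fixed alphabet, whereas our examples use an alphabet of size about $1/\eta$.

Our combination of positivity with vanishing Fourier coefficients follows the orthogonal-array bounds of Friedman (1992) and Bierbrauer (1995). O'Donnell & Zhao (2018) compare exact and approximate $k$-wise uniformity in total variation. Arnese & Lacker (2026) study the opposite direction to ours, showing that typical small marginals are nearly products.

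### 2.3 Optimal Transport and Entropy

Our upper bounds use the method of Nash (1958), the calculus of Otto & Villani (2000), and stochastic couplings in the manner of Lehec (2013) and Eldan et al. (2020). Trading erased coordinates for noise is an idea from Samorodnitsky (2016). Our lower bounds use a smooth version of the randomised rounding behind spherical cubes (Kindler et al., 2008), from which we take the $\sin^2$ density and the random shifts.

## 3 THE IDENTIFICATION RADIUS

Let $U$ be the uniform law on $[0,1]^d$ and $W$ the Euclidean 2-Wasserstein distance. A mask is a random set $M\subseteq[d]$ of missing coordinates, independent of the data, and $\Lambda=[d]\setminus M$ is the observed pattern. The MOT loss with quadratic cost is

$$\mathrm{MW}(Q,P)=\mathbb E_\Lambda\,W^2(Q_\Lambda,P_\Lambda).$$

Throughout, the model $Q$ is an arbitrary probability measure on the cube. A *fixed-size* mask is uniform among sets of size $m$. An *independent* mask hides each entry independently with probability $m/d$. Both are exchangeable and have $\mathbb E|M|=m$. We write $\eta=m/d$. All proofs are in Appendix B.

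### 3.1 Zero Loss

**Definition 1 (Identification Radius).** For the fixed-size mask,
$$R_m(P)=\sup\{W(Q,P):\mathrm{MW}(Q,P)=0\}.$$

Thus $R_m(U)$ is the largest distance from independence that $(d-m)$-wise independent uniform variables can have.

**Theorem 1 (Radius of the Zero Set).** *For all $1\le m\le d$,*

$$\frac1{1200}\cdot\frac{d+m^2}{d^{3/2}}\ \le\ R_m(U)\ \le\ 15\cdot\frac{d+m^2\log(ed/m)}{d^{3/2}}. \tag{2}$$

For $m=d^\alpha$ the radius is $d^{\max\{-1/2,\,2\alpha-3/2\}+o(1)}$. Hiding nearly $\sqrt d$ entries per record costs no more, in order, than hiding one. The zero set shrinks to a point for $\alpha<3/4$ and its radius diverges for $\alpha>3/4$.

### 3.2 Small Loss

The next result also covers dependent data. Reflect the density of $P^*$ across the faces of the cube to obtain a law $\tilde P^*$ on the torus $\mathbb T^d=(\mathbb R/2\mathbb Z)^d$.

**Assumption 1 (Smoothness and Transport Inequality).** The law $\tilde P^*$ has a smooth density $e^{-V}$ with $\|\nabla^2V\|_{\rm op}\le L$, where $L>0$. Moreover $W^2(\mu,\tilde P^*)\le\tau\,\mathrm{KL}(\mu\|\tilde P^*)$ for every law $\mu$ on $\mathbb T^d$.

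For example, take $V=\mathrm{const}-\beta\sum_{ij\in E}\cos\pi x_i\cos\pi x_j$ on a graph of bounded degree, with $|\beta|$ small. Then $L$ and $\tau$ are independent of $d$ (Otto & Reznikoff, 2007; Otto & Villani, 2000).

**Theorem 2 (Inverse Inequality).** *For every exchangeable mask with $\mathbb E|M|=m$ and every $Q$,*

$$W(Q,U)\le 2\sqrt{\mathrm{MW}(Q,U)}+\frac{4m}{\sqrt d}. \tag{3}$$

*Under Assumption 1,*

$$W(Q,P^*)\le 22\sqrt{1+L\tau}\,\Big(\sqrt{\mathrm{MW}(Q,P^*)}+e^{L/2}\frac m{\sqrt d}\Big). \tag{4}$$

**Theorem 3 (Sharpness).** *For the fixed-size or the independent mask with $12\le m\le d$, there is a law $Q$ with a $C^1$ density such that*

$$\mathbb P_\Lambda(Q_\Lambda\ne U_\Lambda)\le e^{-m/7}\qquad\text{and}\qquad W(Q,U)\ge\frac m{150\sqrt d}.$$

*In particular, $\mathrm{MW}(Q,U)\le e^{-m/7}\,W^2(Q,U)$.*

**Corollary 1 (Modulus of Continuity).** *In the setting of Theorem 3, if $de^{-m/7}\le\varepsilon^2\le d/3$, then*

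$$\max\Big\{\varepsilon,\frac m{150\sqrt d}\Big\}\le\sup\{W(Q,U):\mathrm{MW}(Q,U)\le\varepsilon^2\}\le2\varepsilon+\frac{4m}{\sqrt d}.$$

Exact identification is therefore fragile. At a fixed missing rate, an exponentially small tolerance raises the radius from about $\eta^2\sqrt d$ to about $\eta\sqrt d$. Independent masks with $m<d$ produce complete records with positive probability, so their zero set is a single point. Yet they have the same radius $\eta\sqrt d$ at that tolerance.

### 3.3 Other Targets

The first extension uses the density bounds assumed by MOT and no Markov property.

**Proposition 1 (Bounded Densities).** *Let $P^*$ have a density with values in $[\kappa_{\min},\kappa_{\max}]$, where $\kappa_{\min}>0$. Then the bounds (2) and (3) and Theorem 3 hold with $P^*$ in place of $U$, after multiplying upper bounds on distances by $2\kappa_{\max}/\sqrt{\kappa_{\min}}$ and lower bounds on distances by $\kappa_{\min}/(2\sqrt{\kappa_{\max}})$. The density in Theorem 3 need no longer be $C^1$.*

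Bounds on a joint density usually deteriorate with $d$. The second extension needs only one-dimensional bounds.

**Proposition 2 (Markov Data, Arbitrary Model).** *Suppose that under $P^*$ some $n\ge m$ coordinates are conditionally independent given the others, with conditional densities at least $\kappa>0$ on $[0,1]$. Then*

$$R_m(P^*)\le\frac{15}\kappa\cdot\frac{n+m^2\log(en/m)}{n^{3/2}}.$$

For a positive Markov random field on an $\omega$-colourable graph, the largest colour class gives $n\ge d/\omega$. This includes chordal graphs with cliques of size at most $\omega$. Neither smoothness nor weak interaction is required.

### 3.4 From Codes to Densities

All of our lower bounds come from one construction. For a law $\nu$ on $\mathbb Z_\ell^d$, let $D(\nu)$ be its relative entropy with respect to the uniform law.

**Lemma 1 (Lifting).** *For every $\ell\ge2$ and every law $\nu$ on $\mathbb Z_\ell^d$, there is a law $Q$ on $[0,1]^d$ with a $C^1$ density such that $Q_\Lambda=U_\Lambda$ whenever $\nu_\Lambda$ is uniform, and*

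$$W(Q,U)\ge\frac{D(\nu)-\log4}{4\pi\ell\sqrt d}.$$

## 4 THE REMAINING LOGARITHM

The bounds in (2) agree up to constants when $m\lesssim\sqrt{d/\log d}$ and when $m\asymp d$. We have not removed the logarithm in between. It is tied to a gap in coding theory.

**Corollary 2 (Linear Codes).** *Let $\ell$ be prime. If an $r$-dimensional linear code in $\mathbb F_\ell^d$ has minimum distance greater than $d-m$, then*
$$R_m(U)\ge \frac{r\log\ell-\log4}{4\pi\ell\sqrt d}.$$

Consider long linear codes of relative distance $1-2/\ell$, with $\ell$ large. The Gilbert–Varshamov bound provides rate of order $1/(\ell\log\ell)$, and the Plotkin bound allows rate of order $1/\ell$. Corollary 2 and (2) recover the Plotkin order. An upper bound in (2) without the logarithm would show that the Gilbert–Varshamov order is optimal. Conversely, codes of rate $\Omega(1/\ell)$ would show that the logarithm is necessary. To our knowledge, neither coding statement is known.

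## 5 CONCLUSION

For regular data, matching masked marginals constrains an arbitrary model far more than (1) suggests. The squared error per coordinate is quartic in the missing rate at zero loss, up to logarithms, and quadratic at negligible loss. Since training never reaches zero loss exactly, the quadratic law is the relevant guarantee. Our results concern the population loss and masks that are independent of the data.

## REFERENCES

Anonymous. Marginal optimal transport for missing value imputation. Submission to ICLR, 2027.

M. Arnese and D. Lacker. Approximate independence of typical marginals of high-dimensional probability measures. arXiv:2611.07460, 2026.

J. Bierbrauer. Bounds on orthogonal arrays and resilient functions. *J. Combin. Des.*, 1995.

A. Bora, E. Price, and A. Dimakis. AmbientGAN: Generative models from lossy measurements. *ICLR*, 2018.

R. Eldan, D. Mikulincer, and A. Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. *Ann. Probab.*, 2020.

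J. Friedman. On the bit extraction problem. *FOCS*, 1992.

N. Gladkov, A. Kolesnikov, and A. Zimin. On multistochastic Monge–Kantorovich problem, bitwise operations, and fractals. *Calc. Var. PDE*, 2019.

U. Haussmann and É. Pardoux. Time reversal of diffusions. *Ann. Probab.*, 1986.

P. Ivanisvili, R. Vershynin, and X. Xie. Jackson's inequality on the hypercube. arXiv:2410.19949, 2024.

G. Kindler, R. O'Donnell, A. Rao, and A. Wigderson. Spherical cubes and rounding in high dimensions. *FOCS*, 2008.

J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.*, 2013.

S. C.-X. Li, B. Jiang, and B. Marlin. MisGAN: Learning from incomplete data with generative adversarial networks. *ICLR*, 2019.

B. Muzellec, J. Josse, C. Boyer, and M. Cuturi. Missing data imputation using optimal transport. *ICML*, 2020.

J. Nash. Continuity of solutions of parabolic and elliptic equations. *Amer. J. Math.*, 1958.

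R. O'Donnell and Y. Zhao. On closeness to $k$-wise uniformity. arXiv:1806.03569, 2018.

F. Otto and M. Reznikoff. A new criterion for the logarithmic Sobolev inequality and two applications. *J. Funct. Anal.*, 2007.

F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 2000.

J. Pitman and M. Yor. The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. *Ann. Probab.*, 1997.

A. Samorodnitsky. On the entropy of a noisy function. *IEEE Trans. Inform. Theory*, 2016.

C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

## A PRELIMINARY

**Reflection.** Multiplying the coordinates by independent random signs sends a law on the cube to a law on $\mathbb T^d$. This commutes with taking marginals and sends $U$ to normalised Haar measure, also written $U$. It preserves $W$, because couplings lift by using common signs and the folding map back to the cube is 1-Lipschitz. We prove the upper bounds on the torus, with densities taken relative to $U$.

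**Heat flow.** Let $Q_t$ be the law of $X_t=X_0+\sqrt2B_t$, where $X_0\sim Q$ and $B$ is a Brownian motion. For $t>0$ its density $q_t$ is smooth and positive, and $\partial_tq_t=\Delta q_t$. The flow commutes with taking marginals. Write $D(Q)=\mathrm{KL}(Q\|U)$ and

$$I(t)=\int\Big|\nabla\log\frac{q_t}{p_t}\Big|^2dQ_t,\qquad \mathcal A_T(Q,P)=\int_0^T\mathrm{KL}(Q_t\|P_t)\,dt.$$

De Bruijn's identity $\frac d{dt}\mathrm{KL}(Q_t\|P_t)=-I(t)$ and Tonelli's theorem give

$$\mathcal A_T=\int_0^TtI(t)\,dt+T\,\mathrm{KL}(Q_T\|P_T). \tag{5}$$

We use the following standard facts. The first four are stated for flat tori.

**(F1)** Let $(X,X+\xi)$ be an optimal coupling of $(P_t,Q_t)$, with $|\xi|$ the torus distance. The function $W^2(Q_t,P_t)$ is locally absolutely continuous in $t>0$, and for almost every $t$,
$$\tfrac12\tfrac d{dt}W^2(Q_t,P_t)=\mathbb E\langle\xi,\nabla\log p_t(X)-\nabla\log q_t(X+\xi)\rangle.$$
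Displacement convexity of entropy gives $-\mathbb E\langle\xi,\nabla\log q_t(X+\xi)\rangle\le D(P_t)-D(Q_t)$ (Villani, 2009, Chapter 23).

**(F2)** If $Q$ has a $C^1$ density $q$, then $D(Q)\le W(Q,U)\,(\int_{q>0}|\nabla q|^2/q\,dU)^{1/2}$. This is the HWI inequality (Otto & Villani, 2000; Villani, 2009, Chapter 20).

**(F3)** For $0<t\le T$, $X_t=X_T+2\int_t^T\nabla\log q_r(X_r)\,dr+\sqrt2\tilde B_{T-t}$, where $\tilde B$ is a Brownian motion independent of $X_T$ (Haussmann & Pardoux, 1986).

**(F4)** If $P$ satisfies $W^2(\cdot,P)\le\tau\,\mathrm{KL}(\cdot\|P)$, then $P_T$ satisfies the same inequality with constant $\tau+4T$. This follows from Talagrand's Gaussian inequality, tensorisation, and push-forward by addition (Villani, 2009, Chapter 22).

**(F5)** Let $(\Gamma_j)$ be the points of a unit-rate Poisson process on $(0,\infty)$, and let $w_j=\Gamma_j^{-2}/\sum_l\Gamma_l^{-2}$. A size-biased pick from $(w_j)$ has the $\mathrm{Beta}(\frac12,\frac12)$ law (Pitman & Yor, 1997). Hence $\mathbb E\sum_jw_j\log(1/w_j)=\log4$.

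## B PROOFS

### B.1 Three Estimates for the Entropy Integral

Parts (a) and (b) of the next lemma are tools assembled from the methods cited in Section 2.3. Part (c) is the step specific to masking.

**Lemma 2.** *Let $P$ have a smooth density $e^{-V}$ on $\mathbb T^j$ with $\nabla^2V\preceq L\,\mathrm{Id}$, where $L\ge0$. Let $Q$ be any law on $\mathbb T^j$, and put $\mathcal A=\mathcal A_T(Q,P)$.*

*(a) $2\mathcal A\le(1+LT)\,W^2(Q,P)$.*

*(b) If also $\nabla^2V\succeq-L\,\mathrm{Id}$ and $4LT\le1$, then*
$$W(Q,P)\le e^{4LT}\Big(W(Q_T,P_T)+\sqrt{(8+16LT)\mathcal A}\Big).$$

*(c) With $-i$ denoting deletion of coordinate $i$,*
$$\mathcal A-\frac1j\sum_{i=1}^j\mathcal A_T(Q_{-i},P_{-i})\le e^{L/2}\sqrt{\frac{\mathcal A}{2j}}.$$

*Proof.* View $V$ as a periodic function on $\mathbb R^j$. Differentiating under the integral gives

$$-\nabla^2\log p_t(x)=\mathbb E_x[\nabla^2V]-\mathrm{Cov}_x(\nabla V)\preceq L\,\mathrm{Id}, \tag{6}$$

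where $\mathbb E_x$ refers to the density proportional to $\exp(-V(y)-|x-y|^2/4t)$. The same computation shows that marginals of $P$ inherit the upper Hessian bound.

**(i) Proof of (a).** In the notation of (F1), Taylor's formula and (6) give
$$\mathbb E\langle\xi,\nabla\log p_t(X)\rangle\le\int\log p_t\,dQ_t-D(P_t)+\tfrac L2W^2(Q_t,P_t).$$
Adding the convexity inequality in (F1),
$$\tfrac12\tfrac d{dt}W^2(Q_t,P_t)\le-\mathrm{KL}(Q_t\|P_t)+\tfrac L2W^2(Q_t,P_t).$$
Coupling with common noise gives $W(Q_t,P_t)\le W(Q,P)$. Integrating over $(0,T)$ proves (a).

**(ii) Correlation of the scores.** Put $b_t=\nabla\log p_t$. For $L>0$ and $t\le T$, the density defining $\mathbb E_x$ is $L$-strongly log-concave, since $1/(2t)-L\ge L$. Its Poincaré inequality gives $\mathrm{Cov}_x(\nabla V)\preceq L\,\mathrm{Id}$. Hence $\|\nabla b_t\|_{\rm op}\le2L$. This is also true when $L=0$.

Let $F_t=\nabla q_t-q_tb_t$ and $u_t=(F_t/q_t)(X_t)$, so that $\mathbb E|u_t|^2=I(t)$. From $\partial_tb=\Delta b+2(\nabla b)b$ we obtain $(\partial_t-\Delta)F=2(\nabla b)F$. Duhamel's formula, divided by $q_t$, gives for $0<s<t$
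$$u_t=\mathbb E[u_s\mid X_t]+2\int_s^t\mathbb E[\nabla b_r(X_r)u_r\mid X_t]\,dr.$$
Therefore
$$\mathbb E\langle u_s,u_t\rangle\le I(t)+4L\sqrt{I(t)}\int_s^t\sqrt{I(r)}\,dr.$$
By (5) and Cauchy–Schwarz, $\int_0^tr\sqrt{I(r)}\,dr\le t\sqrt{\mathcal A/2}$ for $t\le T$. Using this twice, for every $\epsilon\in(0,T)$,

$$\mathbb E\Big|\int_\epsilon^Tu_t\,dt\Big|^2\le2\mathcal A+8L\int_0^T\!\sqrt{I(t)}\int_0^tr\sqrt{I(r)}\,dr\,dt\le(2+4LT)\mathcal A. \tag{7}$$

**(iii) Proof of (b).** Couple $Y_T\sim P_T$ optimally with $X_T$, so that the pair is independent of $\tilde B$. Solve
$$Y_t=Y_T+2\int_t^Tb_r(Y_r)\,dr+\sqrt2\tilde B_{T-t}.$$
By (F3) and uniqueness of solutions, $Y_t\sim P_t$. Lift both processes to $\mathbb R^j$, starting from nearest representatives at time $T$, and let $\delta(t)=\|X_t-Y_t\|_{L^2}$. The reverse drift of $X$ is $2b_r(X_r)+2u_r$, so (7) gives
$$\delta(t)\le W(Q_T,P_T)+\sqrt{(8+16LT)\mathcal A}+4L\int_t^T\delta(r)\,dr.$$
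Apply Grönwall's inequality and let $t\downarrow0$.

**(iv) A one-dimensional inequality.** Let $g$ and $f$ be the conditional densities of one coordinate given the others, under $Q_t$ and $P_t$ respectively. Every point of the circle is within distance 1 of a maximiser of $f$, and $\max f\ge1$. So (6) gives $f\ge e^{-L/2}$.

Put $\varphi=g/f$ and $J=\int(\varphi'^2/\varphi)f\,dU$. The circle has length 2, so
$$\max\varphi-\min\varphi\le\int|\varphi'|\,dU\le e^{L/2}\int|\varphi'|f\,dU\le e^{L/2}\sqrt J.$$
A variance is at most a quarter of the squared range. Jensen's inequality then gives
$$\mathrm{KL}(g\|f)\le\log(1+\mathrm{Var}_f\varphi)\le\log(1+e^LJ/4).$$

**(v) Proof of (c).** Averaged over the conditioning under $Q_t$ and summed over the coordinates, the quantities $J$ add up to $I(t)$. By the chain rule for relative entropy and concavity of the logarithm, the left side of (c) is at most
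$$\int_0^T\log\Big(1+\frac{e^LI(t)}{4j}\Big)dt.$$
For $x\ge0$ and $s>0$ we have $\log(1+x)\le sx+\psi(s)$, where $\psi(s)=(s-1-\log s)\mathbf 1_{s<1}$ has integral $\frac12$. Take $s=t/\theta$ and use (5). The integral is then at most $e^L\mathcal A/(4j\theta)+\theta/2$. Optimising over $\theta>0$ proves (c). □

Taking $P=U$, $L=0$ and $T\to\infty$ in (b) gives

$$W^2(Q,U)\le8\int_0^\infty D(Q_t)\,dt. \tag{8}$$

### B.2 Proof of Lemma 1 (Lifting)

*Proof.* We build a random density that keeps almost all the relative entropy of $\nu$ and has Fisher information $O(\ell^2d)$. The HWI inequality then forces it to be far from $U$.

**(i) Construction.** Let $h(u)=\prod_{i=1}^d2\sin^2(\pi u_i)$. This is a 1-periodic probability density with $\int_{[0,1]^d}|\nabla\log h|^2h=4\pi^2d$. Take $(\Gamma_j)$ as in (F5) and independent uniform points $y_j\in[0,1)^d$. Regard $\rho=\ell^d\nu$ as an $\ell$-periodic function on $\mathbb Z^d$. For $u\in\mathbb R^d$, define

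$$h_j(u)=h(u-y_j),\qquad \rho_j(u)=\rho(\lfloor u-y_j\rfloor),\qquad w_j=\frac{\Gamma_j^{-2}h_j^2}{\sum_l\Gamma_l^{-2}h_l^2},\qquad g=\sum_jw_j\rho_j.$$

Almost surely $\Gamma_j/j\to1$ and the $y_j$ are dense. The denominator is then $C^1$, periodic and positive. Wherever $\rho_j$ jumps, $h_j^2$ vanishes together with its gradient. So $g$ is $C^1$ and $\ell$-periodic, with $\nabla g=\sum_j\rho_j\nabla w_j$. Let $Q$ have density $q(x)=g(\ell x)$.

**(ii) Marginals.** Suppose $\nu_\Lambda$ is uniform. Average over the shifts $u\mapsto u+z$, where $z\in\{0,\dots,\ell-1\}^d$ vanishes on $\Lambda$. Each $w_j$ is unchanged and each $\rho_j$ averages to 1. Thus $g$ averages to 1, and integrating $q$ over the missing coordinates gives 1. The case $\Lambda=\emptyset$ shows that $q$ is a probability density.

**(iii) Entropy.** Since $g\ge w_j\rho_j$, we have $g\log g\ge\sum_jw_j\rho_j\log(w_j\rho_j)$. Over all integer shifts, $\rho_j$ averages to 1 and $\rho_j\log\rho_j$ averages to $D(\nu)$. Hence
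$$D(Q)\ge D(\nu)-\mathsf H,\qquad \mathsf H:=\int_{[0,1]^d}\sum_jw_j\log\frac1{w_j}\,du.$$

**(iv) Fisher information.** Cauchy–Schwarz gives $|\nabla g|^2/g\le\sum_j\rho_jw_j|\nabla\log w_j|^2$, where terms with $w_j=0$ are omitted. Also
$$\nabla\log w_j=2\Big(\nabla\log h_j-\sum_lw_l\nabla\log h_l\Big).$$
Average over integer shifts to remove $\rho_j$, and bound the resulting variance by a second moment. This gives
$$\int\frac{|\nabla q|^2}q\le4\ell^2\mathsf J,\qquad \mathsf J:=\int_{[0,1]^d}\sum_jw_j|\nabla\log h_j|^2\,du.$$

**(v) Averaging the construction.** Fix $u$. By the Poisson mapping theorem, the points $(\Gamma_j/h_j(u),\ u-y_j\bmod1)$ form a Poisson process with intensity $ds\otimes h(v)\,dv$. After reordering, the weights $w_j(u)$ therefore have the law in (F5). The marks $u-y_j$ are independent of these weights and have density $h$. Thus $\mathbb E\mathsf H=\log4$ and $\mathbb E\mathsf J=4\pi^2d$.

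Apply (F2) on $\mathbb R^d/\mathbb Z^d$, where distances are at most those of the cube. We obtain $D(\nu)-\mathsf H\le2\ell\,W(Q,U)\sqrt{\mathsf J}$. Taking expectations and using Cauchy–Schwarz,
$$D(\nu)-\log4\le4\pi\ell\sqrt d\,\big(\mathbb E\,W^2(Q,U)\big)^{1/2}.$$
Some realisation of $Q$ therefore satisfies the claim. □

### B.3 Proof of Corollary 2 (Linear Codes)

*Proof.* For $G\in\mathbb F_\ell^{d\times r}$, let $\nu^G$ be uniform on $\{z:G^\top z=0\}$, and let $G_M$ consist of the rows indexed by $M$. If $G_M$ has rank $r$, every $z_\Lambda$ has exactly $\ell^{|M|-r}$ extensions in this set. Hence

$$\operatorname{rank}G_M=r\quad\Longrightarrow\quad\nu^G_\Lambda\text{ is uniform and }D(\nu^G)=r\log\ell. \tag{9}$$

Let the columns of $G$ be a basis of the code. No nonzero codeword has $m$ zeros, so $G_M$ has rank $r$ whenever $|M|=m$. Apply Lemma 1. □

### B.4 Proof of Theorem 1 (Radius of the Zero Set)

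*Proof.* Steps (i)–(iv) give the upper bound and step (v) gives the lower bound. If $m>d/2$, the upper bound follows from $W\le\sqrt d$. So for the upper bound assume $m\le d/2$. Let $Q$ be a law on $\mathbb T^d$ whose $(d-m)$-dimensional marginals are all uniform. Put
$$Z=\int q_t^2\,dU,\qquad\chi=Z-1,\qquad y=\log Z,\qquad\mathcal E=\int|\nabla q_t|^2\,dU=-\tfrac12Z'.$$
Jensen's inequality gives $D(Q_t)\le y(t)$. By (8), it suffices to bound $\int_0^\infty y$.

**(i) Short times.** The heat kernel $\sum_ne^{-\pi^2n^2t}e^{i\pi nx}$ of the circle is at most $1+t^{-1/2}$. In the convolution defining $q_t$, bound $m$ of the $d$ kernel factors in this way. The remaining factors integrate to 1 against a uniform marginal. Since $Z\le\sup q_t$,

$$y(t)\le m\log(1+t^{-1/2}). \tag{10}$$

**(ii) A Nash inequality.** A nonnegative function $g$ on the circle has $|\hat g(n)|\le\hat g(0)$ for all $n$. So for every integer $N\ge1$,
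$$\|g\|_2^2\le(2N-1)\,\hat g(0)^2+\frac{\|g'\|_2^2}{\pi^2N^2}.$$
Apply this to $q_t$ in coordinate $i$, integrate over the other coordinates, and sum over $i$. By Parseval's identity,
$$dZ\le(2N-1)\sum_{n\in\mathbb Z^d}\#\{i:n_i=0\}\,|\hat q_t(n)|^2+\frac{\mathcal E}{\pi^2N^2}.$$
The marginal constraints force $\hat q_t(n)=0$ whenever $n\ne0$ has at least $m$ zero entries. The sum is therefore at most $d+m\chi$. With $K=dZ/(d+m\chi)$, we obtain

$$\mathcal E\ge\pi^2N^2dZ\Big(1-\frac{2N-1}K\Big). \tag{11}$$

**(iii) A differential inequality.** We claim that $\mathcal E\ge K^2d\chi/8$.

If $K\ge2$, take $N=\lfloor(K+2)/4\rfloor$. Then $2N-1\le K/2$ and $N\ge K/6$. So (11) gives $\mathcal E\ge\pi^2K^2dZ/72$, which suffices.

If $K<2$, note that every $n\ne0$ with $\hat q_t(n)\neq0$ has $|n|^2\ge d/2$. So $\mathcal E\ge\pi^2d\chi/2$, which also suffices.

Since $1/K\le e^{-y}+\eta$, the claim yields

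$$-y'\ge\frac d4\cdot\frac{1-e^{-y}}{(\eta+e^{-y})^2}. \tag{12}$$

**(iv) Integration.** Put $\lambda=\log(e/\eta)$ and split the time integral at $t=\eta^3$. For $t\le1$, (10) gives $y(t)\le m\log(2t^{-1/2})$. Hence
$$\int_0^{\eta^3}y\,dt\le\tfrac32m\eta^3\lambda,\qquad y_0:=y(\eta^3)\le\tfrac32m\lambda.$$
For $s>0$ we have $(\eta+e^{-s})^2/(1-e^{-s})\le2\eta^2+4/(e^s-1)$. Substituting $s=y(t)$ and using (12),
$$\int_{\eta^3}^\infty y\,dt\le\frac4d\int_0^{y_0}s\Big(2\eta^2+\frac4{e^s-1}\Big)ds\le9m\eta^3\lambda^2+\frac{8\pi^2}{3d}.$$
Now (8) gives $W^2(Q,U)\le84\,m^4\lambda^2/d^3+211/d$. This implies the upper bound in (2).

**(v) Lower bound.** Let $1\le m\le d$. Choose a prime $\ell\in[e^3d/m,\,2e^3d/m]$ and put $r=\lceil m/\log\ell\rceil$. Draw $G\in\mathbb F_\ell^{d\times r}$ uniformly. For fixed $v\ne0$, the vector $Gv$ has at least $m$ zeros with probability at most $\binom dm\ell^{-m}\le e^{-2m}$. There are at most $2\ell^{r-1}\le2e^m$ such $v$ up to scalars. Since $2e^{-m}<1$, some $G$ generates a code as in Corollary 2.

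As $r\log\ell\ge\max\{m,3\}$, we have $r\log\ell-\log4\ge m/2$. Therefore
$$R_m(U)\ge\frac m{8\pi\ell\sqrt d}\ge\frac{m^2}{1010\,d^{3/2}}.$$
Next, let $\nu$ be uniform on $\{z\in\mathbb Z_{16}^d:\sum_iz_i=0\}$. Its proper marginals are uniform and $D(\nu)=\log16$. Lemma 1 gives $R_m(U)\ge1/(146\sqrt d)$. The two estimates together give the lower bound in (2). □

### B.5 Proof of Theorem 2 (Inverse Inequality)

*Proof.* Work on the torus, with either $P=U$ and $L=0$, or $P=\tilde P^*$.

**(i) Deleting coordinates one at a time.** Let $a_j$ and $\mathrm{MW}_j$ be the averages of $\mathcal A_T(Q_\Lambda,P_\Lambda)$ and $W^2(Q_\Lambda,P_\Lambda)$ over $|\Lambda|=j$. Every marginal of $P$ satisfies the upper Hessian bound. Lemma 2(c) and Jensen's inequality therefore give $a_j-a_{j-1}\le e^{L/2}\sqrt{a_j/(2j)}$. It follows that
$$\sqrt{a_j}-\sqrt{a_{j-1}}\le\frac{e^{L/2}}{\sqrt{2j}}.$$
Sum over $k<j\le d$, using $\sum_{k<j\le d}j^{-1/2}\le2(\sqrt d-\sqrt k)\le2(d-k)/\sqrt d$. Bounding $a_k$ by Lemma 2(a), we obtain
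$$\sqrt{a_d}\le\sqrt{\tfrac{1+LT}2\mathrm{MW}_k}+\sqrt2\,e^{L/2}\frac{d-k}{\sqrt d}.$$
An exchangeable mask is uniform given its size. Averaging over $k=|\Lambda|$ and applying Jensen's inequality gives

$$\sqrt{\mathcal A_T(Q,P)}\le\sqrt{\tfrac{1+LT}2\mathrm{MW}(Q,P)}+\sqrt2\,e^{L/2}\frac m{\sqrt d}. \tag{13}$$

**(ii) Uniform target.** Let $T\to\infty$ in (13) and apply (8). This gives (3).

**(iii) Dependent target.** Take $T=1/(4L)$. By (F4) and (5),
$$W^2(Q_T,P_T)\le(\tau+4T)\,\mathcal A_T/T=4(1+L\tau)\mathcal A_T.$$
Lemma 2(b) then gives
$$W(Q,P)\le e\big(2\sqrt{1+L\tau}+\sqrt{12}\big)\sqrt{\mathcal A_T}\le15\sqrt{(1+L\tau)\mathcal A_T}.$$
Combining this with (13) gives (4). □

### B.6 Proof of Theorem 3 (Sharpness) and Corollary 1

*Proof.* Put $r=\lfloor m/2\rfloor$ and draw $G\in\mathbb F_2^{d\times r}$ uniformly. Given $M$, a union bound over nonzero vectors shows that $\operatorname{rank}G_M<r$ with probability at most $2^{r-|M|}$. Both masks satisfy $\mathbb E\,2^{-|M|}\le e^{-m/2}$. So some fixed $G$ has
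$$\mathbb P_M(\operatorname{rank}G_M<r)\le(2/e)^{m/2}\le e^{-m/7}<1.$$
By (9), $D(\nu^G)=r\log2$, and $\nu^G_\Lambda$ is uniform outside this event. Since $r-2\ge m/4$, Lemma 1 gives
$$W(Q,U)\ge\frac{m\log2}{32\pi\sqrt d}\ge\frac m{150\sqrt d}.$$
Projections do not increase $W$, so $\mathrm{MW}(Q,U)\le e^{-m/7}W^2(Q,U)$. This proves Theorem 3.

In Corollary 1, the upper bound is (3). The law just constructed is feasible because $W^2\le d$. Finally, $W((1-s)U+s\delta_0,U)$ varies continuously from $0$ to $\sqrt{d/3}$ as $s$ runs through $[0,1]$. It therefore equals $\varepsilon$ for some $s$, and that mixture is feasible because $\mathrm{MW}\le W^2$. □

### B.7 Proof of Proposition 1 (Bounded Densities)

*Proof.* Let $\mu,\mu'$ be probability measures and $\sigma$ a nonnegative measure of mass $1-a$. Leaving $\sigma$ in place shows that

$$W^2(\sigma+a\mu,\ \sigma+a\mu')\le a\,W^2(\mu,\mu'). \tag{14}$$

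**(i) Undoing a mixture.** Fix $a\in(0,1]$ and let $\mu_n=Q+(1-a)^n(P-Q)$. Then $\mu_0=P$ and $\mu_n\to Q$. The law $\mu_{n+1}$ arises from $\mu_n$ by replacing the component $(1-a)^nP$ with $(1-a)^n\mu_1$. By (14) and the triangle inequality,

$$W(Q,P)\le\sum_{n\ge0}(1-a)^{n/2}\,W(\mu_1,P)\le\frac2a\,W\big(P+a(Q-P),P\big). \tag{15}$$

**(ii) Changing the target.** Suppose $\alpha P'\le P\le\beta P'$, so that $\alpha\le1\le\beta$. Define $Q'=(P'-P/\beta)+Q/\beta$. This is a probability measure, and $Q'_\Lambda=P'_\Lambda$ exactly when $Q_\Lambda=P_\Lambda$. Applying (14) to each marginal gives $\mathrm{MW}(Q',P')\le\mathrm{MW}(Q,P)$.

Moreover $P+\frac\alpha\beta(Q-P)=(P-\alpha P')+\alpha Q'$. So (14) and (15) give
$$W(Q,P)\le\frac{2\beta}{\sqrt\alpha}\,W(Q',P').$$

**(iii) Conclusion.** For the upper bounds, take $(P,P',\alpha,\beta)=(P^*,U,\kappa_{\min},\kappa_{\max})$. For the lower bounds, take $(P,P',\alpha,\beta)=(U,P^*,1/\kappa_{\max},1/\kappa_{\min})$ and let $Q$ be one of the laws constructed in B.4 and B.6. □

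### B.8 Proof of Proposition 2 (Markov Data, Arbitrary Model)

*Proof.* Let $S$ be the set of $n$ conditionally independent coordinates, and let $\mathrm{MW}(Q,P^*)=0$. The masks $M\subseteq S$ show that $Q$ and $P^*$ agree on $S^c$. They also show that, for almost every $x_{S^c}$, the two conditional laws of $X_S$ have the same $(n-m)$-dimensional marginals.

Apply the conditional distribution functions under $P^*$ coordinate by coordinate. They send the conditional law of $P^*$ to the uniform law on $[0,1]^n$, and that of $Q$ to a law with uniform $(n-m)$-dimensional marginals. Their inverses are $1/\kappa$-Lipschitz. Theorem 1 in dimension $n$ therefore bounds the distance between the two conditional laws by the stated quantity. Couple $X_{S^c}$ identically and the conditional laws optimally. □
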